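# The Advertiser's Regret in Contextual Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Lipschitz contextual bandit problem an algorithm answers a stream of queries with ads. If the query space and the ad space have dimensions $a$ and $b$, the optimal regret grows like $T^{\frac{a+b+1}{a+b+2}}$. We ask how much of this loss a single ad can claim. The *advertiser's regret* of an ad is the number of clicks lost on the queries where that ad was better than the one displayed, with no credit for the other queries.

We show that this quantity is governed by $m=\max\{a,b\}$ instead of $a+b$. For every payoff function and every query sequence, one algorithm keeps the regret of all advertisers below $T^{\frac{m+1}{m+2}+\epsilon}$. We prove a matching lower bound and determine the exact trade-off between this exponent and that of the usual regret. For $N$ queries and $K$ ads, the algorithm has regret $\tilde O(\sqrt{k(N+K)T})$ against every rule that uses at most $k$ ads, which is optimal up to logarithms. This rate was known for i.i.d. queries that fall into $k$ groups with identical payoffs. We need neither assumption.

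## 1 INTRODUCTION

A search engine that is still learning will sometimes pass over an ad on a query that suits it. The owner of the ad can collect all such queries and ask how many clicks were lost on them. It is no answer that the engine did well on other queries, or that some third ad would have done better still. We study how small the engine can keep all of these complaints at once.

We work in the model of Lu, Pál and Pál [2010]. Queries and ads form metric spaces $X$ and $Y$, and the unknown click-through rate (CTR) $\mu(x,y)$ is Lipschitz in each coordinate. An oblivious adversary fixes queries $x_1,\dots,x_T$. In round $t$ the algorithm sees $x_t$, displays an ad $y_t$ and observes its payoff. The *advertiser's regret* of an ad $y$ under an algorithm $A$ is

$$\mathcal R_A(T,y)=\mathbf E\sum_{t=1}^T\big(\mu(x_t,y)-\mu(x_t,y_t)\big)_+ .$$

This lies between two familiar quantities. Without the positive part it is the regret against a fixed ad, for which only the dimension $b$ of $Y$ matters. With a supremum over $y$ inside the sum it is the regret against the Bayes optimal rule, which we write $\mathcal R_A(T,Y)$. For that regret the dimensions of $X$ and $Y$ add.

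One might expect them to add for the advertiser's regret too. Any ad may be good on any cluster of queries, so it seems that every ad must be tried on every cluster. The following theorem shows that this is not so. Throughout, $a,b$ are the covering dimensions of $X,Y$, assumed finite, and $\tilde a,\tilde b$ are their packing dimensions. We write

$$m=\max\{a,b\},\qquad \tilde m=\max\{\tilde a,\tilde b\},\qquad d=a+b,\qquad \tilde d=\tilde a+\tilde b .$$

**Theorem 1.** *Suppose that $|Y|\ge2$.*

- *Let $\gamma>\frac{m+1}{m+2}$. For all large $T$, the challenger-urn algorithm $A$ satisfies $\mathcal R_A(T,y)\le T^\gamma$ for every instance, every query sequence and every ad $y$.*
- *Let $\gamma<\frac{\tilde m+1}{\tilde m+2}$. For all large $T$ and every algorithm $A$, there are an instance, a query sequence and an ad $y$ with $\mathcal R_A(T,y)\ge T^\gamma$.*

In particular, if the Bayes optimal rule happens to use only $k$ ads, then the usual regret of the same algorithm is at most $kT^\gamma$. The algorithm knows neither these ads nor $k$. On general instances, protecting the advertisers has a price, which the next theorem determines.

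**Theorem 2.** *Suppose that $|Y|\ge3$.*

- *Let $\frac{m+1}{m+2}<\alpha\le\frac{d+1}{d+2}$ and $\beta>1-\frac{\alpha}{d+1}$. For all large $T$, the challenger-urn algorithm $A$ satisfies both $\sup_y\mathcal R_A(T,y)\le T^\alpha$ and $\mathcal R_A(T,Y)\le T^\beta$ for every instance and query sequence.*
- *Let $0\le\alpha<\frac{\tilde d+1}{\tilde d+2}$ and $\beta<1-\frac{\alpha}{\tilde d+1}$. For all large $T$, no algorithm satisfies both bounds for every instance and query sequence.*

The bounds match when the covering and packing dimensions agree, as they do for bounded convex subsets of Euclidean spaces. Theorem 2 then shows that an algorithm with the optimal exponent for the usual regret has the same exponent, $\frac{d+1}{d+2}$, for the advertiser's regret. So for $a,b>0$, Theorem 1 cannot be obtained by a better analysis of such an algorithm.

The last theorem needs no metric. For a set $S$ of ads, $\mathcal R_A(T,S)$ is defined like $\mathcal R_A(T,y)$, with the best ad of $S$ for $x_t$ in place of $y$.

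**Theorem 3.** *Suppose that there are $N$ queries and $K\ge2$ ads, and that $\mu$ is arbitrary. Let $1\le k\le\min\{N,K\}$ and $T\ge k(N+K)$. There are absolute constants $C,c>0$ such that:*

- *The challenger-urn algorithm $A$ satisfies $\mathcal R_A(T,S)\le C\sqrt{k(N+K)T}\,\ln^3T$ for every instance, every query sequence and every set $S$ of at most $k$ ads.*
- *For every algorithm $A$ there are an instance, a query sequence and a set $S$ of at most $k$ ads with $\mathcal R_A(T,S)\ge c\sqrt{k(N+K)T}$.*

Section 1.1 reviews earlier work, section 1.2 fixes notation, and section 1.3 compares Theorem 3 with the closest known bounds. The algorithm and the upper bounds are in section 2, and the lower bounds are in section 3.

### 1.1 RELATED WORK

Lu, Pál and Pál [2010] obtained the exponent $\frac{d+1}{d+2}$ by running a separate bandit algorithm in each cluster of queries. Slivkins [2014] refined the clusters adaptively, which improves the bound on benign instances and preserves it in the worst case. Theorem 2 applies to both algorithms. For the regret against a fixed ad, Kleinberg [2004] runs the Exp3 algorithm of Auer et al. [2002] on a net of ads.

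We have not found the advertiser's regret in the literature. It resembles regret with time selection functions [Blum and Mansour, 2007], where the rounds are now selected by the unknown payoff function. Joseph et al. [2016] require that a worse arm never be favoured over a better one. Uniform play meets their requirement, but has linear advertiser's regret.

Several ingredients of our proofs have a history. Adding a ball to an urn after a success is the play-the-winner rule of Wei and Durham [1978]. Bousquet and Warmuth [2002] keep weight on experts that did well in the past, and Clarkson [1995] uses reweighting to find a small hidden set. Testing arms at several accuracies, each with its own frequency, appears in Auer et al. [2019] and Lee et al. [2023]. Our lower bounds adapt the hard instances of Lu, Pál and Pál. The safe ad that we add to them plays the same role as in the trade-offs of Lattimore [2015] and Hadiji [2019]. The main new step is Lemma 7, which shows that an urn shared by all clusters stays small for every payoff function and every order of the queries.

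### 1.2 NOTATION

**Definition 4.** *An* instance *on metric spaces $(X,L_X)$ and $(Y,L_Y)$ is a function $\mu:X\times Y\to[0,1]$ such that*

$$|\mu(x,y)-\mu(x',y')|\le L_X(x,x')+L_Y(y,y')\qquad\text{for all }x,x',y,y'. \tag{1}$$

*For nonempty $S\subseteq Y$ let $\mu_S(x)=\sup_{y\in S}\mu(x,y)$, and define*

$$\widehat{\mathcal R}(S)=\sum_{t=1}^T\big(\mu_S(x_t)-\mu(x_t,y_t)\big)_+,\qquad \mathcal R_A(T,S)=\mathbf E\,\widehat{\mathcal R}(S).$$

For finite $S$ we have $\mathcal R_A(T,S)\le\sum_{y\in S}\mathcal R_A(T,y)$.

The payoff in round $t$ lies in $[0,1]$ and has mean $\mu(x_t,y_t)$. We regard it as a function of $x_t$, $y_t$ and a noise variable $\omega_t$, where the $\omega_t$ are independent. Algorithms may be randomized and are told $T$. Restarting at rounds $1,2,4,\dots$ removes the need to know $T$, at the cost of a constant factor in the upper bounds.

**Definition 5.** *For a metric space $V$, let $\mathcal N(V,r)$ be the least number of sets of diameter at most $r$ that cover $V$. Let $\mathcal M(V,r)$ be the largest size of an $r$-separated subset, meaning one whose points are pairwise at distance at least $r$. The* covering dimension *is the infimum of the $s$ with $\mathcal N(V,r)=O(r^{-s})$ on $(0,1]$. The* packing dimension *is the supremum of the $s$ with $\mathcal M(V,r)=\Omega(r^{-s})$ on $(0,1]$.*

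In Theorem 3 we put distinct points at distance $1$, so that (1) holds for every $\mu$.

### 1.3 COMPARISON WITH BOUNDS FOR FEW OPTIMAL ADS

The regret against any rule with values in $S$ is at most $\mathcal R_A(T,S)$. Theorem 3 therefore bounds the regret against the best rule that uses $k$ ads. Already for $k=2$ there are at least $2^N$ such rules, so the bound for Exp4 [Auer et al., 2002] is no better than $\sqrt{NKT}$.

Lee et al. [2023] assume that the queries are i.i.d. and split into $k$ unknown groups, within which the whole vector $\mu(x,\cdot)$ is the same. They prove regret $\tilde O(\sqrt{k^3(N+K)T})$, which Lu and Zhang [2026] improve to $\tilde O(\sqrt{k(N+K)T})$. In that model the Bayes optimal rule uses at most $k$ ads, so Theorem 3 recovers the improved rate. It does so for arbitrary query sequences, and the queries in a group need only share an optimal ad.

Azizi et al. [2022] compete with the best $k$ arms over $N$ bandit tasks that are presented one after another. For tasks of equal length, and with no identifiability assumption, their bound is

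$$\tilde O\big(T(k^4K/N)^{1/3}+\sqrt{k^3NT}\big).$$

For stochastic tasks with known boundaries, Theorem 3 removes the term linear in $T$, has the optimal dependence on $k$, and lets the tasks interleave. Their methods also cover adversarial payoffs or unknown boundaries, which ours do not.

## 2 CHALLENGER-URN ALGORITHM

The algorithm normally displays the ad with the best certified CTR for the current query. Occasionally it tries a challenger drawn from an urn that all query clusters share. A challenger that wins gets one more place in the urn. Thus an ad that is often passed over wrongly is tried at an exponentially growing rate. The difficulty is to show that other winners do not crowd it out.

The algorithm has one integer parameter $J\ge1$. Let $\varepsilon=2^{-J}$ and $\Lambda=\lceil4\ln T\rceil$. For each *level* $j=1,\dots,J$ let $r_j=2^{-j}$, $N_j=\mathcal N(X,r_j)$, $K_j=\mathcal N(Y,r_j)$ and

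$$n_j=\frac{\Lambda}{r_j^2},\qquad p_j=\frac{\varepsilon}{2r_j},\qquad Z_j=75(N_j+K_j)\Lambda^2 .$$

Note that $\sum_jp_j<1$. We assume that

$$2^J\le T\qquad\text{and}\qquad N_J+K_J\le T. \tag{2}$$

Each of $J$, $\log_2T$, $1+\ln T$ and $2\ln(2T)$ is then at most $\Lambda$.

**Algorithm Description:** For each level $j$, partition $X$ into $N_j$ clusters of diameter at most $r_j$, and fix a point $x_Q$ in each cluster $Q$. Choose a set $Y_j$ of $K_j$ ads such that every ad is within $r_j$ of one of them. Level $j$ has an *urn* with $Z_j$ slots. Initially each ad of $Y_j$ occupies one slot and the other slots are blank.

All levels share a list of *certificates*, which is initially empty. A certificate $(x',z,\ell)$ records the claim that $\mu(x',z)\ge\ell$. The certificates present at the beginning of round $t$ define the *threshold*

$$\lambda_t(x)=\max\Big\{0,\ \max_{(x',z,\ell)}\big(\ell-L_X(x,x')\big)\Big\}.$$

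It is $1$-Lipschitz in $x$ and nondecreasing in $t$. The *champion* of round $t$ is the ad of a certificate that attains $\lambda_t(x_t)$, or any ad if $\lambda_t(x_t)=0$.

Each round is independently assigned to level $j$ with probability $p_j$, and to no level with the remaining probability. In an unassigned round the champion is displayed. For each level $j$ and each of its clusters $Q$, the rounds assigned to $j$ with query in $Q$ are grouped into consecutive *trials* of $n_j$ rounds. A trial runs as follows.

1. In its first round, choose a uniformly random slot of the urn of level $j$, leaving the urn unchanged. If the slot is blank, display the champion in every round of the trial. Otherwise the ad $z$ in the slot is the *challenger*, and it is displayed.
2. Suppose that in a later round $t$ of the trial, $z$ has been displayed $s$ times as challenger, with average payoff $\bar\mu_s$. If $\bar\mu_s+\sqrt{\Lambda/s}\ge\lambda_t(x_Q)$, display it again. Otherwise withdraw it, and display the champion in this and all remaining rounds of the trial.
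3. The trial *closes* at the end of its $n_j$-th round, say round $t$. The challenger *wins* if it was never withdrawn and
$$\ell:=\bar\mu_{n_j}-2r_j>\lambda_t(x_Q)+4r_j.$$
In that case add the certificate $(x_Q,z,\ell)$, and write $z$ into a blank slot of the urn if one is left.

Payoffs of champions are ignored. This completes the description.

Lemma 6 collects the probabilistic facts that we need, and the rest of the analysis is deterministic. Lemma 7 analyses one urn. Lemmas 8 and 9 bound the loss above and below the threshold, and Lemma 10 adds the two. Besides the inequality of Hoeffding [1963], we use the following standard bounds.

**Martingale Inequalities.** *Let $(\mathcal F_i)$ be a filtration, let $\xi_i\in[0,1]$ be $\mathcal F_{i+1}$-measurable, and let $q_i=\mathbf E[\xi_i\mid\mathcal F_i]$. For $L>0$, each of the following holds for all $n$ simultaneously with probability at least $1-e^{-L}$:*

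$$\sum_{i\le n}\xi_i\le2\sum_{i\le n}q_i+L,\qquad\qquad\sum_{i\le n}q_i\le2\sum_{i\le n}\xi_i+2L. \tag{3}$$

Indeed, convexity gives $\mathbf E[e^{\xi_i}\mid\mathcal F_i]\le e^{2q_i}$ and $\mathbf E[e^{-\xi_i}\mid\mathcal F_i]\le e^{-q_i/2}$. Both bounds then follow from the maximal inequality for nonnegative supermartingales.

We need some notation for a single level, whose index we drop from $r,N,K,Z$. Number the trials of this level that close by round $T$ in the order of their closing rounds $t_1<t_2<\cdots$. Let trial $i$ have cluster $Q_i$ and challenger $z_i$ (possibly none), and write $v_i(y)=\mu(x_{Q_i},y)$. The *eligible* ads and the *due* ads of trial $i$ are

$$E_i=\{y\in Y_j: v_i(y)>\lambda_{t_i}(x_{Q_i})+4r\},\qquad D_i=\{y\in Y_j: v_i(y)>\lambda_{t_i}(x_{Q_i})+8r\}.$$

Let $D_i(z)=\{y\in D_i:v_i(y)>v_i(z)\}$.

Let $W_i^\circ(y)$ and $W_i(y)$ be the numbers of slots holding $y$ at the beginning of the first and of the last round of trial $i$. Both lie in $\{1,\dots,T\}$. The trial is *fresh* for $y$ if $W_i(y)\le2W_i^\circ(y)$.

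For a vector of weights $u$ on $Y_j$, we write $u(B)$ for the total weight of a set $B$. Let $\theta=1/(36\Lambda)$. For $u\in\{1,\dots,T+1\}^{Y_j}$, the set of *$u$-minor* ads of trial $i$ is

$$B_i(u)=\{z\in E_i:\ u(E_i)\le(1+\theta)\,u(D_i(z))\}.$$

**Lemma 6.** *With probability at least $1-5/T^2$, the following hold at every level $j$.*

- **(G1)** *Every average computed for a challenger $z$ in a cluster $Q$ satisfies $|\bar\mu_s-\mu(x_Q,z)|\le\sqrt{\Lambda/s}+r$.*
- **(G2)** *At most $2p_jT+\Lambda$ rounds are assigned to the level. For every cluster $Q$ and every $t$, if $V$ of the first $t$ queries lie in $Q$ and $V'$ of these are assigned to the level, then $p_jV\le2V'+2\Lambda$.*
- **(G3)** *For every $y\in Y_j$ and every $n$, the set $I$ of trials $i\le n$ that are fresh for $y$ and have $y\in D_i$ satisfies*
$$\frac{|I|}{2Z}\le2\sum_{i\in I:\,z_i=y}\frac1{W_i(y)}+2\Lambda .$$
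- **(G4)** *For every $u\in\{1,\dots,T+1\}^{Y_j}$ and every $n$,*
$$|\{i\le n:z_i\in B_i(u)\}|\le\frac2Z\sum_{i\le n}W_i^\circ(B_i(u))+K\Lambda .$$

*Proof.* We have $e^{-\Lambda}\le T^{-4}$. By (2) and (3), (G2) fails at a given level with probability at most $(N+1)T^{-4}\le T^{-3}$.

Now condition on the assignment of rounds to levels. Since the queries are fixed in advance, this determines which rounds make up each trial. The *private randomness* of a trial consists of the index of its slot and the noise variables of its rounds. All these variables are independent.

The *state*, meaning the urns and the certificates, changes only when a trial closes. The course of a trial is determined by its private randomness and the states at the beginning of its rounds. By induction, the state at the beginning of round $t$ is a function of the private randomness of the trials that closed before $t$.

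In particular, the challenger of a trial is independent of the noise in that trial. Given the challenger, the payoffs it would receive in the rounds of the trial are independent, with means within $r$ of $\mu(x_Q,z)$. It is displayed in an initial segment of these rounds. By Hoeffding's inequality each bound in (G1) fails with probability at most $2e^{-2\Lambda}$, and there are at most $T$ such bounds over all levels.

Let $\mathcal F_i$ be generated by the private randomness of all trials, of any level, that closed before $t_i$. After the last trial, take the full $\sigma$-field. Then $E_i$, $D_i$, $B_i(u)$, $W_i^\circ$ and $W_i$ are $\mathcal F_i$-measurable, and $z_i$ is $\mathcal F_{i+1}$-measurable. The slot index of trial $i$ is independent of $\mathcal F_i$, so

$$\Pr[z_i=y\mid\mathcal F_i]=W_i^\circ(y)/Z. \tag{4}$$

For (G3), let $\xi_i=1/W_i(y)$ if trial $i$ is fresh for $y$, $y\in D_i$ and $z_i=y$. Otherwise let $\xi_i=0$. By (4), $q_i\ge1/(2Z)$ whenever the first two conditions hold. The second inequality of (3) and a union bound over $y$ give failure probability at most $T^{-3}$.

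For (G4), apply the first inequality of (3) to the indicators of $z_i\in B_i(u)$, with $L=K\Lambda$. A union bound over $u$ gives failure probability at most $((T+1)T^{-4})^K\le2T^{-3}$.

The total failure probability is at most $4JT^{-3}+2T^{-7}\le5/T^2$. □

We call the event of Lemma 6 the *good event*. On it, a challenger $z$ that completes its trial without being withdrawn satisfies

$$\mu(x_Q,z)-4r\le\ell\le\mu(x_Q,z). \tag{5}$$

Hence all certificates are true. It follows that $\lambda_t\le1$, and by (1) the champion has CTR at least $\lambda_t(x_t)$.

**Lemma 7.** *On the good event, no urn ever becomes full, and each ad $y\in Y_j$ is due in at most $9\Lambda Z_j=675(N_j+K_j)\Lambda^3$ trials of level $j$.*

*Proof.* We first record two facts.

(i) *A due challenger wins.* If $z_i\in D_i$, then (G1) gives $\bar\mu_s+\sqrt{\Lambda/s}\ge v_i(z_i)-r>\lambda_{t_i}(x_{Q_i})$. Thresholds never decrease, so $z_i$ is never withdrawn. By (5) it wins.

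(ii) *If $z_i$ wins, then $z_i\in E_i$, and $E_{i'}\subseteq D_i(z_i)$ for every later trial $i'$ of the same cluster.* The first claim follows from (5). For the second, the threshold at $x_{Q_i}$ is at least $\ell$ after the win, so every $y\in E_{i'}$ has $v_i(y)>\ell+4r$. The number $\ell+4r$ is at least $v_i(z_i)$ by (5), and it exceeds $\lambda_{t_i}(x_{Q_i})+8r$ by the rule for winning.

Suppose that the urn still has a blank slot just before trial $n$ closes. We claim that

$$|\{i\le n:y\in D_i\}|\le9\Lambda Z\qquad\text{for every }y\in Y_j. \tag{6}$$

By (i), each trial $i\le n$ with $z_i=y\in D_i$ gives $y$ a new slot. So the denominators in (G3) are distinct, and the sum there is at most $1+\ln T\le\Lambda$. Thus $y$ is due in at most $8\Lambda Z$ fresh trials. During a trial that is not fresh for $y$, the number of slots holding $y$ more than doubles. Trials of one cluster occupy disjoint intervals of time, so each cluster has at most $\log_2T$ such trials. Since $N\log_2T\le\Lambda Z$, we get (6).

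It remains to show that the urn never fills. Suppose that it fills when trial $n$ closes, and let $u(y)$ be the number of slots that hold $y$ at that moment. There are exactly $Z-K$ wins among the first $n$ trials, so $Z\le K+T\le2T$. We also have $1\le u(y)\le T+1$, $u(Y_j)=Z$, and $W_i^\circ\le u$ for $i\le n$. The vector $u$ depends on the whole run, but (G4) holds for all vectors at once. Call a win in trial $i\le n$ *minor* if $z_i\in B_i(u)$, and *major* otherwise.

Consider the major wins of one cluster. If trial $i$ is one of them, then by (ii) every later trial $i'$ of the cluster has

$$u(E_{i'})\le u(D_i(z_i))<\frac{u(E_i)}{1+\theta}.$$

At every win, $1\le u(E_i)\le2T$. So the number of major wins in the cluster is at most

$$1+\frac{\ln(2T)}{\ln(1+\theta)}\le1+\frac\Lambda\theta\le37\Lambda^2 .$$

Next we count the minor wins. If $B_i(u)$ is nonempty, let $z$ maximize $v_i$ over it. Then $B_i(u)\subseteq E_i\setminus D_i(z)$ and $D_i(z)\subseteq E_i$, so

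$$u(B_i(u))\le u(E_i)-u(D_i(z))\le\theta\,u(D_i(z))\le\theta\,u(D_i).$$

Exchanging the order of summation and using (6), we obtain

$$\sum_{i\le n}W_i^\circ(B_i(u))\le\theta\sum_{i\le n}u(D_i)=\theta\sum_{y\in Y_j}u(y)\,|\{i\le n:y\in D_i\}|\le9\theta\Lambda Z^2=\frac{Z^2}4 .$$

By (G4) there are at most $Z/2+K\Lambda$ minor wins.

Together the two counts give $Z-K\le37N\Lambda^2+Z/2+K\Lambda$. Hence

$$Z\le74N\Lambda^2+2K(1+\Lambda)<75(N+K)\Lambda^2,$$

which contradicts the choice of $Z$. So the urn never fills, and (6) holds for every $n$. □

**Lemma 8.** *On the good event, for every nonempty $S\subseteq Y$ and every level $j$, the number $M_j$ of rounds with $\mu_S(x_t)-\lambda_t(x_t)>11r_j$ satisfies*

$$M_j\le\frac{5408\,k_j(N_j+K_j)\Lambda^4}{\varepsilon r_j},\qquad\text{where }k_j=\min\{|S|,N_j,K_j\}.$$

*Proof.* Replace each ad of $S$ by a nearest ad of $Y_j$. For each cluster $Q$, let $y_Q$ be the best of these replacements for the query $x_Q$. Then $\mu(x_Q,y_Q)\ge\mu_S(x_Q)-r_j$, and the ads $y_Q$ take at most $k_j$ distinct values. Let $g_Q$ be the number of closed trials of $Q$ in which $y_Q$ is due. By Lemma 7,

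$$\sum_Q(g_Q+1)\le676\,k_j(N_j+K_j)\Lambda^3 .$$

Let $t$ be the last round counted by $M_j$ with $x_t\in Q$, if there is one. Both $\mu_S$ and $\lambda_t$ are $1$-Lipschitz, so

$$\mu(x_Q,y_Q)\ge\mu_S(x_t)-2r_j>\lambda_t(x_t)+9r_j\ge\lambda_t(x_Q)+8r_j .$$

Thresholds never decrease, so $y_Q$ was due in every trial of $Q$ that closed before $t$. Therefore at most $(g_Q+1)n_j$ of the first $t$ rounds belong to trials of $Q$. By (G2), the number of queries in $Q$ up to round $t$ is at most

$$\frac{2(g_Q+1)n_j+2\Lambda}{p_j}\le\frac{4(g_Q+1)n_j}{p_j}=\frac{8(g_Q+1)\Lambda}{\varepsilon r_j}.$$

Summing over $Q$ proves the lemma. □

**Lemma 9.** *On the good event,*

$$\sum_{t=1}^T\big(\lambda_t(x_t)-\mu(x_t,y_t)\big)_+\le11\Lambda\varepsilon T+\frac{22\Lambda^2N_J}{\varepsilon}.$$

*Proof.* Champions contribute nothing. The first display of a challenger $z$ contributes at most $1$. If $z$ is displayed in round $t$ after $s$ earlier displays in a trial of level $j$, where $1\le s<n_j$, then step 2 and (G1) give

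$$\lambda_t(x_t)\le\bar\mu_s+\sqrt{\Lambda/s}+r_j\le\mu(x_t,z)+2\sqrt{\Lambda/s}+3r_j\le\mu(x_t,z)+5\sqrt{\Lambda/s}.$$

So one trial contributes at most $1+10\sqrt{\Lambda n_j}\le11\Lambda/r_j$. By (G2), level $j$ has at most $(2p_jT+\Lambda)/n_j$ closed trials. It also has at most $N_j$ unfinished ones. Its contribution is therefore at most

$$11\varepsilon T+11\Lambda r_j+\frac{11\Lambda N_j}{r_j}\le11\varepsilon T+\frac{22\Lambda N_J}{\varepsilon}.$$

There are at most $\Lambda$ levels. □

**Lemma 10.** *There is an absolute constant $C$ such that, with probability at least $1-5/T^2$, for all nonempty $S\subseteq Y$ and all $h\in\{1,\dots,J\}$,*

$$\widehat{\mathcal R}(S)\le C\left(r_hT+\frac{\Lambda^5k_h(N_h+K_h)}{\varepsilon}+\Lambda\varepsilon T+\frac{\Lambda^2N_J}{\varepsilon}\right).$$

*The same bound holds for $\mathcal R_A(T,S)$.*

*Proof.* Let $\Delta_t=\mu_S(x_t)-\lambda_t(x_t)$, which is at most $1$. If $\Delta_t>11r_h$, then the least $j$ with $\Delta_t>11r_j$ also has $\Delta_t\le22r_j$. Hence

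$$\sum_t(\Delta_t)_+\le11r_hT+\sum_{j\le h}22r_jM_j.$$

Apply Lemma 8, noting that $k_j(N_j+K_j)$ is nondecreasing in $j$ and that $h\le\Lambda$. Adding the bound of Lemma 9 gives the first claim. The complement of the good event adds at most $5/T$ to the expectation. □

*Proof of the first parts of Theorems 1 and 2.* Take $a'>a$ and $b'>b$, so that $N_j=O(r_j^{-a'})$ and $K_j=O(r_j^{-b'})$. Let $m'=\max\{a',b'\}$ and $d'=a'+b'$. Choose $\alpha'$ with $\frac{m'+1}{m'+2}\le\alpha'\le\frac{d'+1}{d'+2}$, and set $J=\lceil(1-\alpha')\log_2T\rceil$. Then both $\varepsilon T$ and $(N_J+K_J)/\varepsilon$ are $O(T^{\alpha'})$, and (2) holds for large $T$. Lemma 10 with $S=\{y\}$ and $h=J$ gives

$$\mathcal R_A(T,y)=O(T^{\alpha'}\ln^5T).$$

Now take $S=Y$ and $h=\lceil\frac{\alpha'}{d'+1}\log_2T\rceil$. We have $h\le J$ because $\frac{\alpha'}{d'+1}\le1-\alpha'$. Since $k_h(N_h+K_h)\le2N_hK_h=O(r_h^{-d'})$, Lemma 10 gives

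$$\mathcal R_A(T,Y)=O\big(T^{1-\frac{\alpha'}{d'+1}}\ln^5T\big).$$

Let $a',b'$ be close enough to $a,b$. Theorem 1 follows with $\alpha'=\frac{m'+1}{m'+2}$, and Theorem 2 follows with $\alpha'$ slightly below $\alpha$. □

*Proof of the first part of Theorem 3.* Let $\varepsilon^*=\Lambda^2\sqrt{k(N+K)/T}$. If $\varepsilon^*>1/2$, the bound follows from $\mathcal R_A(T,S)\le T$. Otherwise choose $J$ with $\varepsilon^*/2<\varepsilon\le\varepsilon^*$. Then (2) holds, and Lemma 10 with $h=J$ gives $O(\Lambda^3\sqrt{k(N+K)T})$. □

## 3 LOWER BOUNDS

All three lower bounds come from one family of instances, in which each query has one hidden good ad. For Theorem 2 we add a *safe* ad that is moderately good for every query. Its owner is charged for each unsuccessful attempt to find a hidden ad.

**Hard instances:** Let $0<r\le1/8$. Let $X_0\subseteq X$ and $Y_0\subseteq Y$ be $4r$-separated sets of sizes $N_0\le T$ and $K_0\ge2$. A safe ad, if we use one, is a point $y_0$ at distance at least $4r$ from $Y_0$. For each map $v:X_0\to Y_0$ define

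$$\mu_v(x,y)=\frac12+\max\Big\{0,\ \ r-L_Y(y,y_0),\ \ \max_{x'\in X_0}\big(2r-L_X(x,x')-L_Y(y,v(x'))\big)\Big\},$$

omitting the middle term if there is no safe ad. This function satisfies (1). Payoffs are Bernoulli.

The query sequence presents each point of $X_0$ exactly $n=\lfloor T/N_0\rfloor$ times, and is then padded to length $T$ with points of $X_0$. Every term of the regret is nonnegative, so we may ignore the padding. On this sequence $\mathcal R_A(T,Y)=\mathcal R_A(T,v(X_0))$, and the set $v(X_0)$ has at most $\min\{N_0,K_0\}$ elements.

**Lemma 11.** *Let $w$ be an integer with $1\le w\le\min\{n,K_0/(128r^2)\}$. For every algorithm $A$, on average over a uniformly random $v$,*

$$\mathcal R_A(T,Y)\ge\frac{N_0rw}8. \tag{7}$$

*If there is a safe ad, then also, on average,*

$$\frac{\mathcal R_A(T,y_0)}w+\frac{\mathcal R_A(T,Y)}n\ge\frac{N_0r}8. \tag{8}$$

*Proof.* Fix $x\in X_0$ and the values of $v$ at the other queries. Let $P_z$ be the law of the run when $v(x)=z$, and let $P_0$ be the law when the term of $x$ is deleted from $\mu_v$.

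A *probe of $z\in Y_0$* is a round with query $x$ whose displayed ad is at distance less than $2r$ from $z$. A round is a probe of at most one ad. Stop the run after the $w$-th probe, or after round $N_0n$ if that comes first. Let $H_z$ be the number of probes of $z$ in the stopped run, so that $\sum_zH_z\le w$.

For $0\le\eta\le1/4$, the Kullback–Leibler divergence between Bernoulli laws with means $1/2$ and $1/2+\eta$ is $-\frac12\ln(1-4\eta^2)\le4\eta^2$. By the chain rule, the divergence between the laws of the stopped run under $P_0$ and $P_z$ is at most $16r^2\mathbf E_0H_z$. At most one $z$ has $H_z>w/2$. The inequalities of Pinsker and Jensen therefore give

$$\frac1{K_0}\sum_zP_z[H_z>w/2]\le\frac1{K_0}+\sqrt{\frac{8r^2w}{K_0}}\le\frac34 .$$

So $H_{v(x)}\le w/2$ with probability at least $1/4$. On this event there are two cases.

- If $w$ probes were made, at least $w/2$ of them had CTR $1/2$. Each of these adds $2r$ to $\widehat{\mathcal R}(Y)$, and adds $r$ to $\widehat{\mathcal R}(\{y_0\})$ when there is a safe ad.
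- If fewer were made, at least $n-w/2\ge n/2$ rounds with query $x$ were not probes of $v(x)$. Each of these adds at least $r$ to $\widehat{\mathcal R}(Y)$.

In both cases the query $x$ contributes at least $rw/2$ to $\widehat{\mathcal R}(Y)$. With a safe ad, it also contributes at least $r/2$ to $\widehat{\mathcal R}(\{y_0\})/w+\widehat{\mathcal R}(Y)/n$. Take expectations and sum over $x$. □

*Proof of the second parts of Theorems 1 and 2.* Take $a'\in[0,\tilde a]$ and $b'\in[0,\tilde b]$, each strictly below the packing dimension unless that dimension is zero. Let $m'=\max\{a',b'\}$ and $d'=a'+b'$. For small $r$ there are $4r$-separated sets of sizes $\Theta(r^{-a'})$ in $X$ and $\Theta(r^{-b'})$ in $Y$. The latter can be given at least two points, and at least three if $|Y|\ge3$.

For Theorem 1, arrange that $\frac{m'+1}{m'+2}>\gamma$, and let $r=T^{-1/(m'+2)}$. Use no safe ad. If $a'\ge b'$, take $N_0=\Theta(r^{-a'})$ and $K_0=2$. Otherwise take $N_0=1$ and $K_0=\Theta(r^{-b'})$. In both cases we may take $w=\Theta(T/N_0)$, so (7) gives an instance with $\mathcal R_A(T,v(X_0))=\Omega(rT)$. The set $v(X_0)$ has at most two ads. One of them therefore has advertiser's regret $\Omega(T^{\frac{m'+1}{m'+2}})$, which exceeds $T^\gamma$ for large $T$.

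For Theorem 2, take $d'$ so close to $\tilde d$ that there is a number $\sigma$ with

$$\frac{\alpha}{d'+1}<\sigma<\min\Big\{\frac1{d'+2},\ 1-\beta\Big\}.$$

Let $r=T^{-\sigma}$, and use a safe ad. Take $N_0=\Theta(r^{-a'})$, $K_0=\Theta(r^{-b'})$ and $w=\lfloor K_0/(128r^2)\rfloor$. Since $N_0w=\Theta(T^{\sigma(d'+2)})=o(T)$, we have $w\le n$ for large $T$. By (8), some instance satisfies

$$\mathcal R_A(T,y_0)\ge\frac{N_0rw}{16}=\Theta(T^{\sigma(d'+1)})\qquad\text{or}\qquad\mathcal R_A(T,Y)\ge\frac{N_0rn}{16}=\Theta(T^{1-\sigma}).$$

For large $T$ these exceed $T^\alpha$ and $T^\beta$ respectively. □

*Proof of the second part of Theorem 3.* Use no safe ad. Let $(N_0,K_0)=(N,\max\{k,2\})$ if $N\ge K$, and let $(N_0,K_0)=(k,K)$ otherwise. Then $k(N+K)/2\le N_0K_0\le2T$ and $n\ge T/(2N_0)$. Take $w=n$ and $r=\frac1{16}\sqrt{K_0/n}$, which is at most $1/8$. By (7), some instance has

$$\mathcal R_A(T,v(X_0))\ge\frac{N_0\sqrt{K_0n}}{128}\ge\frac{\sqrt{k(N+K)T}}{256}.$$

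The set $v(X_0)$ has at most $\max\{k,2\}$ ads. If $k=1$, one of them has at least half of this regret. □

## 4 CONCLUSIONS

We have measured the regret of a contextual bandit algorithm from the side of a single advertiser. For this measure the larger of the two dimensions replaces their sum, and in finite problems $N+K$ replaces $NK$. The challenger-urn algorithm achieves this by letting the query clusters share a record of which ads have won. It needs no assumption on the payoffs beyond the Lipschitz condition. When covering and packing dimensions agree, its one parameter traces the whole optimal trade-off between the exponents of the advertiser's regret and the usual regret.

Three questions remain. First, the identity (4) uses that the queries are fixed in advance. An adaptive adversary could abandon a cluster as soon as a good challenger appears there, and we do not know whether Theorem 3 holds against one. Second, our certificates rely on a payoff function that does not change, and it would be interesting to compete with the best $k$ ads at this rate under adversarial payoffs. Third, we have not optimized the constants or the logarithmic factors, and the factor $\ln^3T$ in Theorem 3 may be unnecessary.
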